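# One cone or polynomially many: a gap theorem for modelling semidefinite constraints with nonsymmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior-point methods for nonsymmetric conic optimization are usually applied to products of small cones. We study how many factors such a product needs in order to model the positive semidefinite cone of a fixed order $n\ge3$ to accuracy $\epsilon$. For every library of closed convex cones of bounded dimension, we prove that there are only two possibilities. Either a single cone from the library suffices for each accuracy, or at least $\epsilon^{-c}$ cones are needed for some $c>0$ and all small $\epsilon$. The second case occurs for the library of all cones of dimension less than $n(n+1)/2$. A bound of the same form holds for cones of any dimension with barrier parameter at most a fixed $\nu_0<n$. Both thresholds are sharp. These exponents are not explicit, but for arbitrary three-dimensional cones we obtain the bound $\Omega(\epsilon^{-1/4}/\log^2(1/\epsilon))$. All lower bounds also apply to the doubly non-negative and completely positive cones.

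## 1 Introduction

We consider conic optimization problems in the product form

$$
\min_z\ c^Tz\quad\text{s.t.}\quad Az=b,\quad z\in\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_N, \tag{P}
$$

where each $\mathcal K_j$ comes from a given collection of closed convex cones. We call this collection the *library*.

In [16], Skajaa and Ye presented a homogeneous algorithm for (P) that needs only a barrier for $\mathcal K$. Its iteration bound is proportional to $\sqrt\nu$, where $\nu$ is the barrier parameter; see [13] for a corrected analysis. Their experiments use the half-line and the three-dimensional exponential and power cones, which express all their test problems exactly. One of their motivating examples, however, is the doubly non-negative cone, which involves a semidefinite constraint. It is natural to ask how far their modelling approach could be extended by adding better small cones to the library.

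For exact formulations there are known obstructions. Fawzi [9] showed that the semidefinite cone $\mathbb S^3_+$ cannot be expressed with finitely many second-order cones. Averkov [1] showed that $\mathbb S^n_+$ cannot be expressed with smaller semidefinite blocks. Saunderson [15] extended this to cones with short chains of faces, and thereby to all cones of dimension at most $n-1$.

These results say nothing about the cost of an approximation, which is all that a numerical method needs. The difference can be large. The cone $\mathbb S^2_+$ is not polyhedral, yet Ben-Tal and Nemirovski [3] approximated it to accuracy $\epsilon$ with $\mathcal O(\log(1/\epsilon))$ linear inequalities. The lower bounds for approximations in [4,10,17] concern growing matrix order, and their factors are half-lines or semidefinite cones.

We fix the order $n\ge3$, let $\epsilon\to0$, and allow arbitrary factors. Our main result is that no library of bounded dimension behaves like the construction in [3]: *either one factor is enough for each $\epsilon$, or the number of factors is at least a power of $1/\epsilon$.* Compared with the work above, we obtain the following:

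1. The alternative holds for every library of bounded dimension, finite or infinite. No symmetry, smoothness or facial structure is assumed (Theorem 1).
2. A power of $1/\epsilon$ is necessary if all factors have dimension less than $n(n+1)/2$ (Corollary 1). It is also necessary if all factors have barrier parameter at most a fixed $\nu_0<n$, whatever their dimension (Theorem 2).
3. For arbitrary three-dimensional factors, $\Omega(\epsilon^{-1/4}/\log^2(1/\epsilon))$ are necessary, already for $n=3$ (Theorem 3).

The paper has two parts. Sections 2–4 treat general libraries. Section 5 treats three-dimensional cones and the consequences for the algorithm of [16]. Conclusions follow in Sect. 6. The results are stated in the main text, and the technical proofs are collected in the appendices.

## 2 Models over product cones

Throughout, $n\ge3$ is fixed, and implied constants may depend on $n$. Let $\mathbb S^n$ be the space of real symmetric matrices with the trace inner product. The completely positive cone $\mathcal{CP}^n$ is generated by the matrices $\xi\xi^T$ with $\xi\ge0$. The doubly non-negative cone lies between $\mathcal{CP}^n$ and $\mathbb S^n_+$.

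A convex cone $\mathcal C\subset\mathbb S^n$ is an *$\epsilon$-model* if

$$
\mathcal{CP}^n\subset\mathcal C\subset\{X:\ X+\epsilon\,\mathrm{tr}(X)I\succeq0\}. \tag{1}
$$

It is a *full* $\epsilon$-model if it also contains $\mathbb S^n_+$.

This covers approximation of any of the three cones. Suppose a compact convex set of trace-one matrices is within a small Hausdorff distance $\epsilon$ of the trace-one slice of one of them. Dilate the set by a factor $1+\mathcal O(\epsilon)$ about a fixed relative interior point of the slice. A comparison of support functions shows that the result contains the slice, so it generates an $\mathcal O(\epsilon)$-model. The dilation extends to a linear map of $\mathbb S^n$.

Following [11], we say that $\mathcal C$ has a *lift* over $\mathcal K$ if $\mathcal C=\pi(\mathcal K\cap V)$ for a subspace $V$ and a linear map $\pi$. Free variables add no generality. Eliminating them leaves equations $\mathcal AX=\mathcal Bz$, and $\mathcal A$ is injective because an $\epsilon$-model contains no line.

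For a library $\mathcal L$, let $N_{\mathcal L}(\epsilon)$ be the least $N$ such that some $\epsilon$-model has a lift over a product of $N$ members of $\mathcal L$, with repetitions allowed. We set $N_{\mathcal L}(\epsilon)=\infty$ if there is none. We call $\mathcal L$ *costly* if there is a $c>0$ with $N_{\mathcal L}(\epsilon)\ge\epsilon^{-c}$ for all sufficiently small $\epsilon$. Otherwise $\mathcal L$ is *cheap*, which means that

$$
\liminf_{\epsilon\to0}\frac{\log N_{\mathcal L}(\epsilon)}{\log(1/\epsilon)}=0. \tag{2}
$$

From here on, the notation is independent of (P). For $p=(x,y)$ and $q=(a,b)$ in $\mathbb R^{n-2}\times\mathbb R$, put

$$
v(p,q)=y+b-a^Tx .
$$

If $q$ is read as a hyperplane, this is the height of the point $p$ above it. Let $\Omega=[-4,4]^{n-1}$. The following is an approximate form of the factorization theorem of [18,11].

**Lemma 1** *Suppose an $\epsilon$-model with $\epsilon\le1$ has a lift over $\mathcal K_1\times\cdots\times\mathcal K_N$. Then there are maps $u_j:\Omega\to\mathcal K_j$ and $w_j:\Omega\to\mathcal K_j^*$ with*

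$$
\Big|\sum_{j=1}^N\langle u_j(p),w_j(q)\rangle-v(p,q)^2\Big|\le C_0\epsilon\qquad(p,q\in\Omega), \tag{3}
$$

*where $C_0$ depends only on $n$. The maps are constant on the cells of a partition of $\Omega$ into $\mathcal O(\epsilon^{1-n})$ boxes.*

*Proof* See Appendix 1.

## 3 Localization

### 3.1 Notation

Let $\Gamma=\mathbb Q^{n-2}\times\mathbb Q$. An *$\mathcal L$-kernel* on a finite set $G\subset\Gamma$ is a function

$$
T(p,q)=\langle u(p),w(q)\rangle\qquad(p,q\in G)
$$

with $u(p)\in\mathcal K$ and $w(q)\in\mathcal K^*$ for a *single* cone $\mathcal K\in\mathcal L$. A function on $\Gamma\times\Gamma$ is an *$\mathcal L$-limit* if its restriction to each finite $G\times G$ is a limit of $\mathcal L$-kernels. The class of $\mathcal L$-limits is closed under pointwise limits, positive scaling of rows and columns, and separate substitutions in $p$ and in $q$.

Two pairs $(p,q)$ and $(p',q')$ are *adjacent* if $v(p,q)=v(p',q')$ and either $p=p'$ or $q=q'$.

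### 3.2 Choosing a scale

The product $a^Tx$ does not change when $x$ is shrunk and $a$ is stretched by the same factor. At a fixed height $v\approx\delta$, the function $v^2$ therefore contains copies of itself in about $\log(1/\delta)$ different shapes. The index $j$ in (3) carries at most $\log N$ units of information. If $\log N$ is much smaller than $\log(1/\delta)$, then in one of these shapes the individual terms can hardly distinguish adjacent pairs.

This is a direct-sum argument in the spirit of [2]. Information-theoretic arguments were applied to linear extended formulations in [6,5]. Passing to a small scale to gain invariance also resembles differentiation on the Heisenberg group [7]. The entropy estimate that we need is standard.

**Lemma 2** *Let $M_0,\dots,M_k$ be a martingale in $\mathbb R^N_+$ with $\|M_i\|_1\le H$. Then*

$$
\frac1k\sum_{i=1}^k\mathbb E\|M_i-M_{i-1}\|_1\le H\sqrt{\frac{2\log(N+1)}k}.
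$$

*Proof* See section "The entropy estimate" of Appendix 2.

The next lemma is the main step of the paper.

**Lemma 3** *Let $\mathcal L$ be cheap, let $G\subset\Gamma$ be finite and let $\theta>0$. For some $N$ there are random $\mathcal L$-kernels $T_1,\dots,T_N$ on $G$ such that*

1. *$\big|\sum_jT_j(p,q)-v(p,q)^2\big|\le\theta$ for all $p,q\in G$ and every outcome;*
2. *$\mathbb E\sum_j|T_j(p,q)-T_j(p',q')|\le\theta$ for all adjacent pairs in $G\times G$.*

*Proof* See Appendix 2.

### 3.3 The limit kernel

We now select one term and let $\theta\to0$. Since $n\ge3$, any two pairs with the same value of $v$ are joined by a chain of adjacent pairs. The limit is therefore a function of $v$ alone. This step fails for $n=2$, as it must in view of [3].

**Lemma 4** *Let $\mathcal L$ be cheap and let $d$ be a positive integer. There is a constant $C_d$ with the following property. For every rational $t>0$ there is a function $\varphi:\mathbb Q\to\mathbb R_+$ such that $\varphi(v)$ is an $\mathcal L$-limit and*

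$$
\varphi(0)=0,\qquad\varphi(t)=t^2,\qquad\varphi(1)+\dots+\varphi(d)\le C_d. \tag{4}
$$

*Proof* See section "Selection of one term" of Appendix 3.

## 4 The gap theorem

### 4.1 Factors of bounded dimension

A bound on the dimension forces the function $\varphi$ in Lemma 4 to be a polynomial. Its quadratic term can then be isolated.

**Lemma 5** *If $\mathcal L$ is cheap and its members have bounded dimension, then $v^2$ is an $\mathcal L$-limit.*

*Proof* See section "Kernels of finite rank" of Appendix 3.

The next lemma takes us back from kernels to lifts without adding any factors.

**Lemma 6** *Suppose the members of $\mathcal L$ have bounded dimension and $v^2$ is an $\mathcal L$-limit. Then for every $\epsilon>0$, some full $\epsilon$-model has a lift over a single member of $\mathcal L$.*

*Proof* See section "From kernels to lifts" of Appendix 4.

**Theorem 1** *Let $n\ge3$, and let $\mathcal L$ be any library of closed convex cones of bounded dimension. Exactly one of the following holds.*

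1. *For every $\epsilon>0$, some full $\epsilon$-model has a lift over a single member of $\mathcal L$.*
2. *There is a $c>0$ such that $N_{\mathcal L}(\epsilon)\ge\epsilon^{-c}$ for all sufficiently small $\epsilon$.*

*Proof* The first statement gives $N_{\mathcal L}(\epsilon)=1$ and so excludes the second. If the second fails, then $\mathcal L$ is cheap, and Lemmas 5 and 6 give the first. ∎

If $\mathcal L$ is finite, the member in the first alternative can be chosen independently of $\epsilon$. Thus a finite library that models $\mathbb S^n_+$ with polylogarithmically many factors contains a cone that reaches every accuracy on its own.

**Corollary 1** *For every $n\ge3$ there is a $c_n>0$ such that, for all sufficiently small $\epsilon$, any lift of an $\epsilon$-model over closed convex cones of dimension less than $n(n+1)/2$ has at least $\epsilon^{-c_n}$ factors.*

*Proof* Apply Theorem 1 to the library of all such cones. The first alternative is impossible, since an $\epsilon$-model has dimension $n(n+1)/2$. ∎

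The cones in Corollary 1 may be designed anew for each $\epsilon$.

### 4.2 Factors with small barrier parameter

Lemma 4 makes no assumption on dimension. It therefore also applies to large cones with good barriers.

**Theorem 2** *Let $n\ge3$ and $\nu_0<n$. Let $\mathcal L$ consist of all proper cones, of any dimension, that admit a self-concordant barrier with parameter at most $\nu_0$. Then $\mathcal L$ is costly.*

*Proof* See section "Barrier parameters" of Appendix 4.

The cone $\mathbb S^n_+$ has dimension $n(n+1)/2$ and a barrier with parameter $n$. Hence neither strict inequality in Corollary 1 and Theorem 2 can be relaxed.

## 5 Three-dimensional cones

### 5.1 An explicit exponent

The exponents in Sect. 4 come from compactness arguments. For three-dimensional cones, a separate argument gives an explicit one.

**Theorem 3** *Let $n\ge3$. As $\epsilon\to0$, any lift of an $\epsilon$-model over closed convex cones of dimension at most three has*

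$$
N=\Omega\!\left(\frac{\epsilon^{-1/4}}{\log^2(1/\epsilon)}\right)
$$

*factors. The implied constant does not depend on the cones.*

*Proof* See section "The lower bound" of Appendix 5.

The proof compares points and lines at two nearby distances. It uses the classical smoothing estimate for the Radon transform, as in the high–low method of incidence geometry; see [8]. The only property of a three-dimensional cone that enters is that a half-plane meets the vertices of a convex polygon in a cyclic interval.

In the other direction, standard net constructions show that a power of $1/\epsilon$ is enough.

**Lemma 7** *There are full $\epsilon$-models with lifts over $\mathcal O(\epsilon^{-(n-1)/2})$ half-lines, and over $\mathcal O(\epsilon^{-(n-2)/2})$ copies of $\mathbb S^2_+$.*

*Proof* See section "The upper bounds" of Appendix 5.

Every proper cone has a half-line as a section. For a nonempty library of proper cones of bounded dimension, $N_{\mathcal L}(\epsilon)$ is therefore either identically $1$ or of the form $\epsilon^{-\Theta(1)}$.

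### 5.2 Consequences for the algorithm

Every self-concordant barrier on a product of $N$ proper cones has $\nu\ge N$; see Appendix 1. Suppose the doubly non-negative cone of order $n\ge3$ is modelled to accuracy $\epsilon$ with the cones used in [16], or with any other proper cones of dimension at most three. By Theorem 3, both the number of variables and $\nu$ are $\Omega(\epsilon^{-1/4}/\log^2(1/\epsilon))$. The factor $\sqrt\nu$ in the iteration bound is then

$$
\Omega\big(\epsilon^{-1/8}/\log(1/\epsilon)\big).
$$

By contrast, the direct barrier $-\log\det X-\sum_{i<j}\log X_{ij}$ has parameter $n(n+1)/2$, independently of $\epsilon$.

These statements concern the size of the model and the resulting guarantee. They do not bound from below the number of iterations taken on a particular instance.

## 6 Conclusions

We have studied models of a semidefinite constraint of fixed order $n\ge3$ over products of arbitrary convex cones. Our findings are as follows.

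- For a library of bounded dimension, no growth rate is possible between one factor and a power of $1/\epsilon$.
- A power is necessary if all factors have smaller dimension than $\mathbb S^n_+$, or if their barrier parameters stay below a constant less than $n$.
- For three-dimensional factors the exponent is at least $1/4$.

The algorithm of [16] can work with a large cone directly through its primal barrier. For the doubly non-negative cone, our results show that no choice of three-dimensional cones replaces this ability at polylogarithmic cost.

We have not determined the best exponents, nor whether the bound on the dimension in Theorem 1 can be removed.

## Appendix 1: Preliminaries

### A bound on the barrier parameter

We use the following result [12, Theorem 4.3.1]. Let $\mathcal K$ be a proper cone, let $\bar z\in\mathcal K^\circ$ and let $u_1,\dots,u_k\in\mathcal K$. Suppose that $\bar z-\sum_iu_i\in\mathcal K$, and that $\bar z-\beta_iu_i\notin\mathcal K^\circ$ for some numbers $\beta_i>0$. Then every self-concordant barrier for $\mathcal K$ has

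$$
\nu\ge\sum_{i=1}^k1/\beta_i. \tag{5}
$$

For a product of $N$ proper cones, let $u_i$ be the $i$th block of $\bar z$, padded with zeros, and let $\beta_i=1$. This gives $\nu\ge N$.

### Factorization

Let $e$ be the vector of ones, and put

$$
\xi(p)=(1;\ x+4e;\ y+4),\qquad\eta(q)=(b-4+4e^Ta;\ -a;\ 1).
$$

Then $\xi(p)\ge0$ on $\Omega$ and $\xi(p)^T\eta(q)=v(p,q)$. Partition $\Omega$ into $\mathcal O(\epsilon^{1-n})$ boxes of side at most $\epsilon$, and choose a representative in each.

Let $\pi(\mathcal K\cap V)$ be the model. By (1), for each representative $p$ there is a $u(p)\in\mathcal K\cap V$ with $\pi u(p)=\xi(p)\xi(p)^T$. For each representative $q$, the functional

$$
z\mapsto\eta(q)^T(\pi z)\eta(q)+\epsilon\|\eta(q)\|^2\,\mathrm{tr}(\pi z)
$$

is non-negative on $\mathcal K\cap V$. It therefore lies in the closure of $\mathcal K^*+V^\perp$. Choose $w(q)\in\mathcal K^*$ that agrees with it to within $\epsilon$ at the finitely many points $u(p)$.

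Then $\langle u(p),w(q)\rangle=v(p,q)^2+\mathcal O(\epsilon)$ for representatives. Extend $u$ and $w$ to be constant on boxes and split them into blocks. Since $v^2$ is Lipschitz on $\Omega\times\Omega$, Lemma 1 follows.

## Appendix 2: Localization

### The entropy estimate

Append the coordinate $H-\|M_i\|_1$ to $M_i$ and divide by $H$. This gives a martingale $\bar M_i$ of probability vectors with $N+1$ entries. Write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{KL}$ for relative entropy. The martingale property gives

$$
\mathbb E\,\mathrm{KL}(\bar M_i\,\|\,\bar M_{i-1})=\mathbb E\,\mathrm{Ent}(\bar M_{i-1})-\mathbb E\,\mathrm{Ent}(\bar M_i).
$$

These terms sum to at most $\log(N+1)$. Pinsker's inequality states that $\|\bar M_i-\bar M_{i-1}\|_1^2\le2\,\mathrm{KL}(\bar M_i\,\|\,\bar M_{i-1})$. Lemma 2 now follows from the Cauchy–Schwarz inequality.

### Parameters

We turn to Lemma 3. Let $D\subset\mathbb Q^{n-2}$ be the set of first components of the points of $G$. Choose $R\ge1$ with $\|X\|\le R$ and $|Y|\le R$ for all $(X,Y)\in G$. Put

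$$
t_0=R^2+2R+3,\qquad H=t_0^2+1.
$$

Fix $\sigma\in(0,1]$ and then $B>2$ such that

$$
(6t_0+1)\sigma\le\theta,\qquad4H\sigma\le\theta,\qquad\frac{3R^2}{B-1}\le\sigma^2. \tag{6}
$$

Let $\epsilon\to0$ along a sequence realizing (2), and put $N=N_{\mathcal L}(\epsilon)$. Let $k$ be the largest integer for which $\delta:=B^{-k-1}$ satisfies $C_0\epsilon\le\sigma\delta^2$. Then $k\sim\log(1/\epsilon)/(2\log B)$, so

$$
\beta:=2H\sqrt{2\log(N+1)/k}\ \longrightarrow\ 0.
$$

Fix $\epsilon$ in the sequence so small that $k\ge1$ and

$$
\delta t_0\le\tfrac12,\qquad 8|D|^2t_0\beta/\sigma\le\theta. \tag{7}
$$

With the maps of Lemma 1, define the vector

$$
S(p,q)=\delta^{-2}\big(\langle u_j(p),w_j(q)\rangle\big)_{j=1}^N\in\mathbb R^N_+ .
$$

By (3),

$$
\big|\,\|S(p,q)\|_1-(v(p,q)/\delta)^2\big|\le\sigma. \tag{8}
$$

In particular, $\|S\|_1\le H$ wherever $|v|\le\delta t_0$.

### Two martingales

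Let $X_1,\dots,X_k,A_1,\dots,A_k$ be independent and uniform on $D$. We call them *digits*, and put

$$
x=\sum_{l=1}^kB^{-l}X_l,\qquad a=\sum_{l=1}^kB^{l-k-1}A_l.
$$

These sums, and all their subsums, have norm at most $R/(B-1)\le1/2$. Independently of the digits and of each other, let $h$ be uniform on $[-2,2]$ and $t$ uniform on $[-t_0,t_0]$. Define

$$
\begin{aligned}
M_i&=\mathbb E\big[S\big((x,\ a^Tx-h+\delta t),(a,h)\big)\ \big|\ h,t,A_1,\dots,A_k,X_1,\dots,X_i\big],\\
M_i'&=\mathbb E\big[S\big((x,h),(a,\ a^Tx-h+\delta t)\big)\ \big|\ h,t,X_1,\dots,X_k,A_i,\dots,A_k\big].
\end{aligned}
$$

All arguments lie in $\Omega$, and $v=\delta t$ in both lines. The conditional expectations are finite averages, so they are defined for every value of the conditioning variables.

Apply Lemma 2 to $M_0,\dots,M_k$ and to $M'_{k+1},\dots,M'_1$. It gives an index $i$, fixed from now on, with

$$
\mathbb E\|M_i-M_{i-1}\|_1+\mathbb E\|M'_i-M'_{i+1}\|_1\le\beta. \tag{9}
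$$

### Construction of the kernels

Split the remaining digits into coarse and fine parts:

$$
x^+=\sum_{l<i}B^{-l}X_l,\quad x^-=\sum_{l>i}B^{i-l}X_l,\quad a^+=\sum_{l>i}B^{l-k-1}A_l,\quad a^-=\sum_{l<i}B^{l-i}A_l.
$$

Setting the $i$th digits equal to $X,A\in D$ gives the vectors

$$
x[X]=x^++B^{-i}(X+x^-),\qquad a[A]=a^++B^{i-k-1}(A+a^-).
$$

Take further independent variables: $z$ uniform on $[-1,1]$, and $\zeta,\zeta'$ uniform on $[-\sigma,\sigma]$. For $p=(X,Y)$ and $q=(A,Z)$ in $G$, define

$$
\begin{aligned}
P(p)&=\big(x[X],\ \ z+(a^+)^Tx[X]+\delta(Y+\zeta)\big),\\
Q(q)&=\big(a[A],\ -z+(a[A]-a^+)^Tx^++\delta(Z+\zeta')\big).
\end{aligned}
$$

The last coordinates of both points lie in $[-2,2]$. Expanding gives

$$
v(P(p),Q(q))=\delta(Y+Z+\zeta+\zeta')-(a[A]-a^+)^T(x[X]-x^+),
$$

and hence

$$
v(P(p),Q(q))=\delta\big(v(p,q)+\zeta+\zeta'+\rho\big),\qquad\rho=A^TX-(A+a^-)^T(X+x^-). \tag{10}
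$$

Since $\|x^-\|,\|a^-\|\le R/(B-1)$, condition (6) gives $|\rho|\le\sigma^2$. The factor multiplying $\delta$ in (10) thus lies in $[-t_0,t_0]$, with or without the term $\rho$.

Let $\omega=(X_1,\dots,X_{i-1},A_{i+1},\dots,A_k,z)$, and define

$$
T(p,q)=\big(T_j(p,q)\big)_{j=1}^N=\mathbb E\big[S(P(p),Q(q))\mid\omega\big].
$$

Given $\omega$, the point $P(p)$ depends only on $(x^-,\zeta)$, and $Q(q)$ only on $(a^-,\zeta')$. The two points are therefore conditionally independent, and

$$
T_j(p,q)=\delta^{-2}\big\langle\,\mathbb E[u_j(P(p))\mid\omega],\ \mathbb E[w_j(Q(q))\mid\omega]\,\big\rangle.
$$

By convexity of $\mathcal K_j$ and $\mathcal K_j^*$, each $T_j$ is an $\mathcal L$-kernel. By (8) and (10), the sum of these kernels differs from $v^2$ by at most $\sigma+6t_0\sigma\le\theta$. This is the first claim of Lemma 3.

### Adjacent pairs

Let $p=(X,Y)$, $p'=(X',Y')$ and $q=(A,Z)$ satisfy $v(p,q)=v(p',q)=\tau$. Write $Q(q)=(a[A],\tilde h)$ and put $\tilde t=\tau+\zeta+\zeta'$. By (10),

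$$
P(p)=\big(x[X],\ a[A]^Tx[X]-\tilde h+\delta(\tilde t+\rho)\big). \tag{11}
$$

Condition on all variables except $\zeta$. Then $\tilde t$ is uniform on an interval of length $2\sigma$, while $\rho$ and $\tilde h$ are fixed. Deleting $\rho$ from (11) therefore changes $T(p,q)$ by at most $H|\rho|/\sigma\le H\sigma$ in the $1$-norm.

After this deletion, average over $X_{i+1},\dots,X_k$. These digits are independent of $\tilde h$, $\tilde t$, $z$ and the other digits. The average is $M_i$ evaluated at

$$
X_i=X,\qquad A_i=A,\qquad h=\tilde h,\qquad t=\tilde t.
$$

Denote it by $\tilde M_i[X]$. The same argument for $p'$ gives $\tilde M_i[X']$, with the same $\tilde h$ and $\tilde t$. The corresponding value $\tilde M_{i-1}$ of $M_{i-1}$ does not depend on $X_i$. Therefore

$$
\mathbb E\|T(p,q)-T(p',q)\|_1\le2H\sigma+\mathbb E\|\tilde M_i[X]-\tilde M_{i-1}\|_1+\mathbb E\|\tilde M_i[X']-\tilde M_{i-1}\|_1. \tag{12}
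$$

We compare the last two expectations with (9). Given the digits and $\zeta'$, the variables $\tilde h$ and $\tilde t$ are independent. They are uniform on intervals of lengths $2$ and $2\sigma$, contained in $[-2,2]$ and $[-t_0,t_0]$ respectively. Their joint density relative to that of $(h,t)$ is thus at most $2t_0/\sigma$. Fixing $X_i$ and $A_i$ costs a further factor $|D|^2$.

Each of the two expectations is therefore at most $2|D|^2t_0\beta/\sigma$. By (6) and (7), the right-hand side of (12) is at most $\theta$.

For adjacent pairs $(p,q)$ and $(p,q')$, write instead $P(p)=(x[X],\tilde h)$. This $\tilde h$ does not involve $A$, $a^-$ or $\zeta'$, and

$$
Q(q)=\big(a[A],\ a[A]^Tx[X]-\tilde h+\delta(\tilde t+\rho)\big).
$$

Use $\zeta'$ to delete $\rho$, and average over $A_1,\dots,A_{i-1}$. This gives (12) with $M_i'$ and $M'_{i+1}$ in place of $M_i$ and $M_{i-1}$. The same density bound follows by conditioning on the digits and $\zeta$. This proves Lemma 3.

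## Appendix 3: The limit kernel

### Selection of one term

Let $o=(0,0)\in\Gamma$ and $p_r=(0,r)$, so that $v(p_r,o)=r$. Choose positive weights $\lambda(p,q)$ on the countable set $\Gamma\times\Gamma$, independently of $t$, such that

$$
\lambda(p_l,o)\ge1\quad(l=1,\dots,d),\qquad\Lambda:=\sum_{p,q}\lambda(p,q)\big(1+v(p,q)^2\big)<\infty.
$$

Let $G_1\subset G_2\subset\cdots$ be finite sets that contain $o$ and $p_t$ and exhaust $\Gamma$. For a non-negative kernel $T$ on $G_s$, put

$$
\Phi_s(T)=\sum_{p,q\in G_s}\lambda(p,q)T(p,q)+s\,T(o,o)+s\sum|T(p,q)-T(p',q')|,
$$

where the last sum runs over adjacent pairs in $G_s\times G_s$.

Apply Lemma 3 to $G_s$, with $\theta$ so small that

$$
\mathbb E\sum_j\Phi_s(T_j)\le\Lambda+1,\qquad\mathbb E\sum_jT_j(p_t,o)>t^2/2.
$$

Put $C_d=2(\Lambda+1)$. For some outcome and some $j$ we must then have $\Phi_s(T_j)<C_d\,T_j(p_t,o)/t^2$. In particular $T_j(p_t,o)>0$. Rescaling gives an $\mathcal L$-kernel $T^s$ on $G_s$ with

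$$
T^s(p_t,o)=t^2,\qquad\Phi_s(T^s)\le C_d.
$$

Each entry satisfies $0\le T^s(p,q)\le C_d/\lambda(p,q)$. A subsequence therefore converges pointwise to an $\mathcal L$-limit $T$. This limit has $T(o,o)=0$ and takes equal values on adjacent pairs.

Suppose $v(p,q)=v(p',q')=\tau$. Since $n\ge3$, we can choose $q''\in\Gamma$ whose first component differs from those of $q$ and $q'$. Solving two independent linear equations over $\mathbb Q$ gives $\bar p$ with $v(\bar p,q)=v(\bar p,q'')=\tau$. Likewise there is a $\bar p'$ with $v(\bar p',q')=v(\bar p',q'')=\tau$. Consecutive pairs in the chain

$$
(p,q),\ (\bar p,q),\ (\bar p,q''),\ (\bar p',q''),\ (\bar p',q'),\ (p',q')
$$

are adjacent. Hence $T=\varphi(v)$ for some $\varphi:\mathbb Q\to\mathbb R_+$. The conditions (4) hold by construction, and Lemma 4 is proved.

### Kernels of finite rank

Let all members of $\mathcal L$ have dimension at most $d$. Every $\mathcal L$-limit then has rank at most $d$. Take $\varphi$ from Lemma 4, with $t\in(0,1)$ to be chosen below.

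Restrict $\varphi(v)$ to the points $p=(se_1,0)$ and $q=(\alpha e_1,b)$. This shows that the functions

$$
s\mapsto\varphi(b-\alpha s),\qquad\alpha,b\in\mathbb Q,
$$

span a space $\mathcal V$ of dimension at most $d$. The space contains $\varphi$ and is invariant under rational translations and dilations. It is a classical principle that such a space consists of polynomials. We give the argument, since $\varphi$ is not assumed continuous.

On $\mathcal V$, define the invertible operators $\tau_hf(s)=f(s+h)$ and $D_rf(s)=f(rs)$, for rational $h$ and positive integers $r$. They satisfy

$$
\tau_h^{\,r}=D_r^{-1}\tau_hD_r.
$$

Thus every power of a complex eigenvalue of $\tau_h$ is again an eigenvalue, and all eigenvalues are roots of unity. If $r$ is a common multiple of their orders, then $\tau_h^{\,r}$ has only the eigenvalue $1$. By similarity, so does $\tau_h$. Consequently $(\tau_h-I)^d\varphi=0$ for every rational $h$.

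On each lattice $\frac1m\mathbb Z$, the function $\varphi$ therefore agrees with a polynomial of degree less than $d$. These polynomials agree on $\mathbb Z$, so they coincide. Since $\varphi\ge0$ and $\varphi(0)=0$, we have

$$
\varphi(s)=c_2s^2+c_3s^3+\cdots,\qquad c_2\ge0.
$$

By (4) and interpolation at $1,\dots,d$, we have $\sum_l|c_l|\le C'$ with $C'$ independent of $t$. If $c_2=0$, then $t^2=\varphi(t)\le C't^3$. Choosing $t<1/C'$ therefore ensures that $c_2>0$.

For rational $s>0$, the substitutions $(x,y)\mapsto(x,sy)$ and $(a,b)\mapsto(sa,sb)$ multiply $v$ by $s$. So $\varphi(sv)/(c_2s^2)$ is an $\mathcal L$-limit. It converges to $v^2$ as $s\to0$, which proves Lemma 5.

## Appendix 4: Single factors

### From kernels to lifts

We regard all members of $\mathcal L$ as cones in $\mathbb R^d$. Let $m=n(n+1)/2$, and let $\Delta$ be the trace-one slice of $\mathbb S^n_+$.

Normalize the rational vectors $(1;x;y)$ and $(b;-a;1)$ to unit length. Enumerate their outer squares as $U_1,U_2,\dots$ and $W_1,W_2,\dots$ respectively. Each sequence is dense among the rank-one matrices in $\Delta$. We order them so that the first $m$ terms of each form a basis of $\mathbb S^n$.

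Since $v^2$ is an $\mathcal L$-limit, for every $s$ there are $\mathcal K^s\in\mathcal L$, $u_i\in\mathcal K^s$ and $w_j\in(\mathcal K^s)^*$ with

$$
|\langle u_i,w_j\rangle-\langle U_i,W_j\rangle|\le1/s\qquad(i,j\le s). \tag{13}
$$

The vectors $u_i$ and $w_j$ depend on $s$, which we take to be large.

*Coordinates.* Define $\pi:\mathbb R^d\to\mathbb S^n$ by $\langle\pi u,W_j\rangle=\langle u,w_j\rangle$ for $j\le m$. By (13), $\pi u_i=U_i+\mathcal O(1/s)$. Hence

$$
\mathbb R^d=\mathrm{span}(u_1,\dots,u_m)\oplus\ker\pi,
$$

and we identify the first summand with $\mathbb S^n$ through $\pi$. Write $u_i=(\pi u_i,g_i)$, and in the dual coordinates write $w_j=(W_j',f_j)$. Using (13) for $i\le m$, we get $W_j'=W_j+\mathcal O(1/s)$. Using it for all $i$, we then get $\langle g_i,f_j\rangle=\mathcal O(1/s)$.

Among the $g_i$, choose a basis of their span with maximal volume. By Cramer's rule, all $g_i$ have coordinates in $[-1,1]$ in this basis. The corresponding dual coordinates of each $f_j$ are $\mathcal O(1/s)$. Multiply these basis vectors by $\sqrt s$, and complete them to a basis of $\ker\pi$ with sufficiently short vectors. In the new coordinates, all $g_i$ and $f_j$ are $\mathcal O(s^{-1/2})$.

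We may thus assume that $\mathcal K^s\subset\mathbb S^n\times\mathbb R^{d-m}$ and that, for fixed $i$ and $j$,

$$
u_i\to(U_i,0),\qquad w_j\to(W_j,0)\qquad(s\to\infty). \tag{14}
$$

*A convergent slice.* Let $\Sigma_s=\{(X,z)\in\mathcal K^s:\mathrm{tr}X=1\}$. A sequence of sets in a finite-dimensional space that does not escape to infinity has a subsequence converging in the Painlevé–Kuratowski sense [14, Theorem 4.18]. We may therefore assume that $\Sigma_s$ converges to a closed convex set $\Sigma$. By (14) and density,

$$
\Delta\times\{0\}\subset\Sigma\subset\Delta\times\mathbb R^{d-m}.
$$

The projection of $\Sigma$ on the second factor is convex and contains $0$. Let $E$ be its span and $\Pi$ the orthogonal projector onto $E$. Choose $(\bar X,\bar z)\in\Sigma$ with $\bar z$ in the relative interior of this projection. For $\gamma\in(0,1)$, the point $\gamma\bar z$ also lies in the relative interior. Put

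$$
\Sigma_s'=\{(X,z)\in\Sigma_s:\Pi z=\gamma\bar z\},\qquad\Sigma'=\{(X,z)\in\Sigma:z=\gamma\bar z\}.
$$

We claim that $\Sigma_s'\to\Sigma'$. Every cluster point of points of $\Sigma_s'$ lies in $\Sigma'$. Conversely, take a point of $\Sigma'$ and approximate it by points of $\Sigma_s$. Choose finitely many points of $\Sigma$ whose projections form a simplex in $E$ with $\gamma\bar z$ in its interior, and approximate these too. For large $s$, a uniformly bounded part of $\Sigma_s$ then has an image under $(X,z)\mapsto\Pi z$ that covers a fixed ball about $\gamma\bar z$ in $E$. A convex combination with a point of this part, with weight tending to zero, restores the equation $\Pi z=\gamma\bar z$. This proves the claim.

The set $\Sigma'$ is nonempty and compact, and the sets $\Sigma'_s$ are convex. They are therefore eventually uniformly bounded, and they converge in the Hausdorff metric. The projection of $\Sigma'$ on $\mathbb S^n$ lies between $(1-\gamma)\Delta+\gamma\bar X$ and $\Delta$. By taking $\gamma$ small and then $s$ large, we make the projection of $\Sigma_s'$ as close to $\Delta$ as we wish.

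*The lift.* Let $V=\{(X,z):\Pi z=\gamma\,\mathrm{tr}(X)\bar z\}$. An element of $\mathcal K^s\cap V$ with $\mathrm{tr}X=0$ is a recession direction of the bounded set $\Sigma_s'$, so it is zero. An element with $\mathrm{tr}X=-1$ would then be the negative of every point of $\Sigma_s'$, which is impossible because $\Sigma_s'$ has more than one point.

Hence $\mathcal K^s\cap V$ is exactly the cone over $\Sigma_s'$. Project it on $\mathbb S^n$ and apply the dilation described after (1). The result is a full model of any prescribed accuracy, and Lemma 6 is proved.

### Barrier parameters

Suppose the library in Theorem 2 is cheap. Lemma 4 with $t=1$ gives an $\mathcal L$-limit $\varphi(v)$ with $\varphi(0)=0$ and $\varphi(1)=1$.

Let $q_2,\dots,q_n$ be the points $(e_1,0),\dots,(e_{n-2},0),(0,0)$. The linear forms $v(\cdot,q_j)$ are independent, so there are $p_2,\dots,p_n\in\Gamma$ with $v(p_i,q_j)=\delta_{ij}$ for $i,j\ge2$. Let $p_1=(0,0)$ and $q_1=(0,1)$.

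The matrix $\big(\varphi(v(p_i,q_j))\big)$ has unit diagonal, and its other nonzero entries all lie in the first column. Multiply that column by $s>0$ and the first row by $1/s$. As $s\to0$, the matrix tends to the identity. Thus for every $\theta\in(0,1)$ there are $\mathcal K\in\mathcal L$, $u_i\in\mathcal K$ and $w_j\in\mathcal K^*$ with

$$
|\langle u_i,w_j\rangle-\delta_{ij}|<\theta\qquad(i,j\le n).
$$

After a small perturbation we may assume that $u_1\in\mathcal K^\circ$. Put $\bar z=\sum_iu_i$ and

$$
\beta_i=\frac{\langle\bar z,w_i\rangle}{\langle u_i,w_i\rangle}\le\frac{1+n\theta}{1-\theta}.
$$

The point $\bar z-\beta_iu_i$ is orthogonal to the nonzero vector $w_i\in\mathcal K^*$, so it is not in $\mathcal K^\circ$. By (5), $\nu_0\ge n(1-\theta)/(1+n\theta)$. Letting $\theta\to0$ contradicts $\nu_0<n$ and proves Theorem 2.

## Appendix 5: Three-dimensional cones

### The lower bound

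Take the kernels $T_j=\langle u_j,w_j\rangle$ of Lemma 1, and restrict $x$ and $a$ to the first coordinate axis. We work with

$$
p=(x,y)\in[0,1]^2,\qquad q=(a,b)\in[0,1]\times[-2,2].
$$

Put $r=\sqrt{2C_0\epsilon}$, and assume $r\le1/2$. Let $\kappa(s)$ equal $-1$ for $|s|\le1$, $+1$ for $1<|s|\le2$, and $0$ otherwise. Then

$$
\int\kappa=0,\qquad\int|\kappa|=4,\qquad\int s^2\kappa(s)\,ds=4.
$$

For a bounded kernel $T$, define

$$
J(T)=\iint r^{-1}\kappa\big(v(p,q)/r\big)\,T(p,q)\,dp\,dq.
$$

Integrating first over $b$ gives $J(v^2)=4r^2$ and $|J(T)|\le4\sup|T|$. By (3),

$$
\sum_jJ(T_j)\ge4r^2-4C_0\epsilon=2r^2. \tag{15}
$$

Moreover, $0\le T_j\le10$ everywhere, and $T_j\le5r^2$ on the band $|v|\le2r$.

*Product kernels.* For bounded functions $f(p)$ and $g(q)$, extended by zero, we claim that

$$
|J(fg)|\le C\sqrt r\,\|f\|_2\|g\|_2. \tag{16}
$$

Let $F(x,\xi)=\int f(x,y)e^{2\pi\mathrm i\xi y}dy$ and $G(a,\xi)=\int g(a,b)e^{2\pi\mathrm i\xi b}db$. By Parseval's identity,

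$$
J(fg)=\int\hat\kappa(r\xi)\iint F(x,\xi)G(a,\xi)e^{-2\pi\mathrm i\xi ax}\,dx\,da\,d\xi.
$$

Plancherel's theorem bounds the inner integral by $|\xi|^{-1/2}\|F(\cdot,\xi)\|_2\|G(\cdot,\xi)\|_2$. Since $\int\kappa=0$, we have $|\hat\kappa(r\xi)|\le C\min\{1,r|\xi|\}\le C\sqrt{r|\xi|}$. The Cauchy–Schwarz inequality in $\xi$ gives (16).

*Reduction to a polygon.* Fix a nonzero $T=T_j$. It is a finite matrix of rank at most three, with polynomially many distinct columns in $1/r$. Choose a basis of rows with maximal volume, and pad with zeros if necessary. This gives

$$
T(p,q)=u(p)^Tw(q),\qquad u(p)\in[-1,1]^3,\quad w(q)\in[0,10]^3.
$$

Normalize the nonzero vectors $w(q)$ to have coordinate sum one. Their convex hull is a polygon, possibly degenerate. Let $z_1,\dots,z_M$ be its vertices in cyclic order. Then $\log(2M)=\mathcal O(\log(1/r))$ and $0\le u(p)^Tz_l\le1$.

By Carathéodory's theorem, $T$ is a sum of three kernels of the form

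$$
T'(p,q)=\sigma(q)\,u(p)^Tz_{l(q)},\qquad0\le\sigma(q)\le30,\qquad0\le T'\le T.
$$

The columns with $\sigma(q)\le r^3$ contribute at most $4r^3$ to $|J(T')|$. Divide the others into $\mathcal O(\log(1/r))$ classes of the form $s/2<\sigma(q)\le s$. On the band, and within one class, we have $s\,u(p)^Tz_{l(q)}\le10r^2$. There,

$$
T'(p,q)=\int_0^{10r^2}\frac{\sigma(q)}s\,\mathbf 1\big[s\,u(p)^Tz_{l(q)}>\lambda\big]\,d\lambda. \tag{17}
$$

*Dyadic intervals.* Fix the class and $\lambda$. For each $p$, the indices $l$ with $s\,u(p)^Tz_l>\lambda$ form a cyclic interval. This set is a disjoint union of $\mathcal O(\log(2M))$ dyadic intervals of length at most $M$.

For each such dyadic interval $I$, let $f_I(p)$ indicate that $I$ is used for $p$. Let $g_I(q)=\sigma(q)/s$ if $q$ is in the class and $l(q)\in I$, and let $g_I(q)=0$ otherwise. The integrand of (17), extended by zero outside the class, equals $\sum_If_I(p)g_I(q)$.

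Both $\sum_If_I^2$ and $\sum_Ig_I^2$ are $\mathcal O(\log(1/r))$ pointwise. By (16) and the Cauchy–Schwarz inequality, the value of $J$ on this integrand is $\mathcal O(\sqrt r\log(1/r))$. Integrating over $\lambda$ and summing over the classes gives

$$
|J(T_j)|=\mathcal O\big(r^{5/2}\log^2(1/r)\big).
$$

Together with (15), this yields $N=\Omega(r^{-1/2}/\log^2(1/r))$, which is Theorem 3.

### The upper bounds

Put $\delta=\sqrt\epsilon/2$. For the first construction, take the lines through the points of a $\delta$-net of the unit sphere in $\mathbb R^n$. For the second, take the planes spanned by $e_n$ and the points of a $\delta$-net of the unit sphere in $e_n^\perp$. There are $\mathcal O(\delta^{1-n})$ lines and $\mathcal O(\delta^{2-n})$ planes. In either case, every unit vector is within distance $\delta$ of a unit vector in one of the chosen subspaces.

Let $\mathcal C\supset\mathbb S^n_+$ consist of the matrices whose quadratic form is non-negative on every chosen subspace. For $X\in\mathcal C$, approximate a unit eigenvector for the least eigenvalue by such a unit vector. This gives

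$$
0\le\lambda_{\min}+\delta^2(\lambda_{\max}-\lambda_{\min}).
$$

If $\lambda_{\min}<0$ and $\delta$ is small, then $|\lambda_{\min}|\le2\delta^2\lambda_{\max}$ and $\mathrm{tr}X\ge\lambda_{\max}/2$. Hence $|\lambda_{\min}|\le\epsilon\,\mathrm{tr}X$, and $\mathcal C$ is a full $\epsilon$-model. Each line uses one half-line and each plane one copy of $\mathbb S^2_+$. This proves Lemma 7.
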